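# Distributed Nash Equilibrium Seeking via ADMM with an Arbitrary Penalty: A Characterization of the Solvable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization, ADMM converges on every connected network for every penalty. In this paper we determine the games in which inexact-ADMM Nash equilibrium seeking keeps this property. Among smooth, strongly monotone games with an interior, irreducibly coupled equilibrium, they are exactly those whose best-response map is affine with a symmetrizable matrix. For these games convergence is linear under a sharp, purely local step-size condition. For every other game, the algorithm has periodic orbits on some network with relay nodes, at arbitrarily small step-sizes. We also prove that in Nash–Cournot games with capacities, the large extra penalty required by the existing analysis can be replaced by any positive one, provided that the dual step is small.

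## 1. Introduction

We study Nash equilibrium (NE) seeking by players who cannot observe each other's actions and who therefore pass estimates along a communication graph. Salehisadaghiani, Shi and Pavel [13] proposed an inexact Alternating Direction Method of Multipliers (ADMM) for this task. Its parameters are a penalty $c$, which is also the dual step, an extra penalty $c_0$, and proximal weights $\beta_i$. Their convergence proof requires
$$c_0\,\lambda_2(L)>\frac{(\theta+\theta_0)^2}{4\mu}+\theta, \tag{1}$$
where $\mu$ is the monotonicity constant, $\theta,\theta_0$ are Lipschitz constants, and $\lambda_2(L)$ is the algebraic connectivity. In one of their Nash–Cournot experiments, (1) asks for $c_0>6\cdot10^6$, and they report that this is conservative.

No such condition appears in distributed optimization. There, inexact ADMM converges for every penalty on every connected graph, once the proximal weights exceed a constant determined by the costs [5]. *In this paper we ask for which games the same is true, and we give a necessary and sufficient condition.* The results are as follows.

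- If the best responses are affine and their matrix is symmetrizable, the algorithm converges linearly for all $c>0$ and $c_0\ge0$. Each player only needs $\beta_i$ to exceed half of its own curvature (Theorem 1).
- Otherwise, the algorithm cycles on some network. Any asymmetry that weights cannot remove is enough, and so is any nonlinearity of a best response, however small and however far from the equilibrium. A capacity constraint is one such nonlinearity (Theorem 1).
- Nash–Cournot games with capacities and convex production costs can nevertheless be solved with any $c_0>0$. It suffices to keep $c$ small enough that the estimates are overdamped. The constant $\mu$ does not enter the conditions (Theorem 2).

***Related Works.*** The first version of the algorithm [12] has no extra penalty and converges for every $c$, assuming that the extended pseudo-gradient is cocoercive. Comparing two states with equal actions and different estimates shows that this assumption makes each partial gradient independent of the other players; see also [3].

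Later analyses of monotone games require consensus to dominate the gradient terms, as in (1) [2, 11, 14], or raise the consensus gain adaptively [6]. The recent relaxed ADMM of [8] needs $c\lambda_2(L)$ of order at least $N\theta_0^2/\mu$, and its experiments use parameters outside the proved range. For quadratic potential games, [16] relies on a separation of time scales. The closest network-independent guarantee is [10], which treats gradient play without multipliers under diagonal dominance. Section 5.2 shows that diagonal dominance is not sufficient for ADMM. We know of no earlier necessary and sufficient condition of the kind given here.

Several tools are borrowed. Affine symmetric best responses and their quadratic potential are studied in [4]. Our Lyapunov function adapts that of [13] to the metric of this potential. The periodic orbits are obtained by harmonic balance with a fixed-point justification, in the tradition of [1]. Their construction uses a Manley–Rowe power identity [9] and resonators in the spirit of Foster synthesis [7]. Theorem 2 uses a Zames–Falb multiplier [15, 17], which we build from the communication graph.

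Section 2 states the problem and Section 3 recalls the algorithm. Section 4 contains the two theorems, Section 5 gives examples, and Section 6 concludes. Two lemmas are proved in the appendices.

### 1.1 Notations and Background

The imaginary unit is $\mathrm i$, and $\circ$ is the entrywise product. For a closed interval $\Omega$, $T_\Omega$ is the projection and $\partial\mathcal I_\Omega$ the normal cone. For a complex symmetric matrix $M$, the entrywise real part $\operatorname{Re}M$ is also its Hermitian part.

The Fourier coefficients of a $P$-periodic sequence are $\hat y(n)=P^{-1}\sum_{k=0}^{P-1}y(k)z_n^{-k}$, where $\omega=2\pi/P$ and $z_n=e^{\mathrm in\omega}$. We put $s_n=z_n-1$. For a $2\pi$-periodic function, $\hat y(n)=\frac1{2\pi}\int_0^{2\pi} y(t)e^{-\mathrm int}dt$.

A graph has neighbour sets $N_l$, degree matrix $\mathbb D$ and Laplacian $L\preceq2\mathbb D$. We use Brouwer's fixed-point theorem and two other classical facts.

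- *Schur's product theorem:* if $M_1,M_2\succeq0$, then $M_1\circ M_2\succeq0$.
- *Gordan's theorem:* a subspace of $\mathbb R^m$ that contains no entrywise positive vector is orthogonal to a nonzero nonnegative vector.

## 2. Problem Statement

A game is specified by:

- players $V=\{1,\dots,N\}$, with $N\ge2$;
- nonempty closed intervals $\Omega_i\subseteq\mathbb R$;
- costs $J_i:\mathbb R^N\to\mathbb R$, with pseudo-gradient $F=[F_i]_{i\in V}$, $F_i=\partial_iJ_i$.

**Assumption 1.** Each $J_i$ is $C^2$, and $F$ is $\mu$-strongly monotone and Lipschitz.

The game then has a unique NE $x^*$. Let $\theta_i=\sup_x\partial_iF_i(x)$ be the curvature of player $i$ in its own action. Let $b_i(x)$ be its best response to $x_{-i}$. This is the projection onto $\Omega_i$ of the zero of $F_i(\cdot,x_{-i})$, so $b=[b_i]_{i\in V}$ is globally Lipschitz.

If $x^*$ is interior, then $b$ is $C^1$ near $x^*$. The matrix $\Gamma=Db(x^*)$ has zero diagonal and satisfies
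$$DF(x^*)=\operatorname{diag}\big(\partial_iF_i(x^*)\big)(I-\Gamma). \tag{2}$$
In particular, $I-\Gamma$ is invertible.

**Assumption 2.** The NE $x^*$ is interior and $\Gamma$ is irreducible.

Thus each player influences every other, directly or indirectly. Theorem 2 does not use this assumption.

**Definition 1.** $\Gamma$ is *symmetrizable* if $d_i\Gamma_{ij}=d_j\Gamma_{ji}$ for all $i,j$ and some $d_1,\dots,d_N>0$.

A *network* is a finite, connected, undirected, unweighted graph with node set $V_c\supseteq V$. Nodes in $V_c\setminus V$ are *relays*: they run the protocol but have no action. In the setting of [13], a relay is a player with cost $x_l^2/2$ whose action enters no other cost.

**Example 1 (Nash–Cournot games).** Suppose that every $\Omega_i$ is compact and
$$d_iF_i(x)=(Qx)_i+f_i(x_i), \tag{3}$$
with $d_i>0$, $Q=Q^T\succeq0$ and $f_i$ nondecreasing. This covers networked Cournot competition with linear inverse demand, convex production costs and capacities, including both Cournot experiments of [13].

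## 3. Distributed Inexact-ADMM Algorithm

Node $l$ keeps an estimate $x^l\in\mathbb R^N$ and a multiplier $w^l\in\mathbb R^N$. The action of player $i$ is $x_i=x^i_i$. Given $c>0$, $c_0\ge0$ and $\beta_l>0$, put
$$\bar c=c+c_0,\qquad \alpha_l=\beta_l+2\bar c|N_l|,\qquad \tau=2+c_0/c .$$

**Algorithm 1** ([13]). At step $k$, each node $l$ computes:

1. $w^l(k+1)=w^l(k)+c\sum_{m\in N_l}(x^l(k)-x^m(k))$.
2. $y^l=x^l(k)-\alpha_l^{-1}\big[w^l(k+1)+\bar c\sum_{m\in N_l}(x^l(k)-x^m(k))\big]$.
3. $x^l_j(k+1)=y^l_j$ for $j\ne l$.
4. $x^l_l(k+1)=T_{\Omega_l}\{y^l_l-\alpha_l^{-1}F_l(x^l(k))\}$, if $l\in V$.

A state is *admissible* if $x_i\in\Omega_i$ for all $i$ and $\sum_lw^l=0$. Admissibility is preserved by the iteration, and the initialization $w^l(0)=0$ of [13] is one way to ensure the second condition. The algorithm *converges globally* if $x^l(k)\to x^*$ for all $l$, from every admissible state.

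Let $X,W$ be the matrices with rows $x^l,w^l$. Let $E$ be the coordinate embedding of $\mathbb R^V$ into $\mathbb R^{V_c}$, and put $\mathbb A=\operatorname{diag}(\alpha_l)$, $\mathbb B=\operatorname{diag}(\beta_l)$. Algorithm 1 is equivalent to
$$\begin{aligned}&W(k+1)=W(k)+cLX(k),\\ &\mathbb A\big(X(k+1)-X(k)\big)+\bar cLX(k)+W(k+1)+E\operatorname{diag}g(k)=0,\end{aligned} \tag{4}$$
$$g_i(k)\in F_i(x^i(k))+\partial\mathcal I_{\Omega_i}(x_i(k+1)),\qquad i\in V. \tag{5}$$
Note that
$$H:=\mathbb A-\bar cL\succeq\mathbb B\succ0. \tag{6}$$

For $|z|=1$ and $s=z-1\ne0$, define
$$Z(z)=s\mathbb A+\frac{c(1+\tau s)}{s}L=\frac{c(1+\tau s)}{s}(L-\sigma\mathbb A),\qquad \sigma=\frac{|s|^2}{c(\tau-(\tau-1)\bar z)}. \tag{7}$$
The number $\sigma$ is non-real unless $z=-1$, where it exceeds $1/\bar c$. By (6), $Z(z)$ is invertible. The players see the network through the complex symmetric matrix
$$R(z)=E^TZ(z)^{-1}E.$$

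**Lemma 1.** *Let $x^i_j$ and $g_j$, $i,j\in V$, be real $P$-periodic sequences that satisfy (5). Suppose that, for some $\bar x\in\mathbb R^N$,*
$$\hat g_j(0)=0,\qquad \hat x^i_j(0)=\bar x_j,\qquad \hat x^i_j(n)=-R_{ij}(z_n)\hat g_j(n)\quad(n\not\equiv0 \bmod P). \tag{8}$$
*Then they extend to an admissible $P$-periodic orbit of Algorithm 1.*

*Proof.* Take $\hat X(0)=\mathbf 1\bar x^T$ and $\hat W(0)=0$. For $n\not\equiv0$, take $\hat X(n)=-Z(z_n)^{-1}E\operatorname{diag}\hat g(n)$ and $\hat W(n)=cL\hat X(n)/s_n$. Since $\bar c+cz/s=c(1+\tau s)/s$, (4) holds at each frequency. Also $\mathbf 1^TW=0$. ∎

## 4. Convergence Analysis

We first prepare the construction of periodic orbits. One lemma concerns only the game, and the other only the network.

Let $S$ be a finite nonempty set of positive integers. For $n\in S$, let $h(n)\in\mathbb C^N$, and let $Y(n)$ be a real symmetric matrix with zero diagonal. These data define oscillating estimates, and the Fourier coefficients of the best responses to them:
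$$y^i_j(t)=\sum_{n\in S}2\operatorname{Re}\big(Y_{ij}(n)h_j(n)e^{\mathrm int}\big),\qquad a_i(n;\bar x)=\frac1{2\pi}\int_0^{2\pi}b_i(\bar x+y^i(t))e^{-\mathrm int}dt .$$
The mean estimate $\bar x$ equals the mean response exactly when it is a fixed point of
$$\Theta(\bar x)=\bar x+(I-\Gamma)^{-1}\big(a(0;\bar x)-\bar x\big).$$

**Definition 2.** $(S,h,Y,\bar x^0)$ is an *active pattern* if

- (P1) $\Theta(\bar x^0)=\bar x^0$, and $\Theta$ is $\frac12$-Lipschitz near $\bar x^0$;
- (P2) $p_i(n):=\operatorname{Im}\big(\overline{h_i(n)}\,a_i(n;\bar x^0)\big)>0$ for all $i\in V$ and $n\in S$.

In circuit terms, (P2) says that every player feeds power into the network at every frequency in $S$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. If $\Gamma$ is not symmetrizable, or if $b$ is not affine, then an active pattern exists.*

*Proof.* See Appendix A.

**Lemma 3.** *Fix $\tau\ge2$ and complex symmetric matrices $\Lambda^0(n)$, $n\in S$, with $\operatorname{Re}\Lambda^0(n)\succ0$. There is a closed ball $\mathcal U$ of complex symmetric tuples, centred at $\Lambda^0$, with the following property.*

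*For all $\epsilon,\beta_0>0$ there is a network and, for every large $P$, a continuous choice $\Lambda\mapsto(\beta_l)$ on $\mathcal U$ with all $\beta_l\ge\beta_0$. With $c=\omega^2$ and $c_0=(\tau-2)c$, all players have $\alpha_i=\alpha:=\omega^{-1/2}$. Uniformly on $\mathcal U$, as $P\to\infty$,*
$$\epsilon R(z_n)\to\Lambda(n)\quad\text{for } n\in S, \tag{9}$$
$$\alpha s_nR(z_n)=I+O\big(\alpha^{-1}n^{-2}\big)\quad\text{uniformly for } 1\le n\le P/2,\ n\notin S. \tag{10}$$

*Proof.* See Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) There exist $\beta_0>0$ and $\tau\ge2$ such that Algorithm 1 converges globally on every network, for every $c>0$, with $c_0=(\tau-2)c$ and any $\beta_l\ge\beta_0$.*

*(b) Algorithm 1 converges globally at a linear rate on every network, for all $c>0$ and $c_0\ge0$, whenever $\beta_i>\theta_i/2$ for all $i\in V$.*

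*(c) The best-response map $b$ is affine and $\Gamma$ is symmetrizable.*

*If (c) fails, then for all $\beta_0>0$ and $\tau\ge2$ there is a network with the following property. For arbitrarily small $c$, with $c_0=(\tau-2)c$ and suitable $\beta_l\ge\beta_0$, Algorithm 1 has an admissible periodic orbit on which no player's action is constant.*

*Proof.* Clearly (b) implies (a). It remains to prove that (c) implies (b), and the final assertion.

**(c) implies (b).** Translate so that $x^*=0$, and hence $b(x)=\Gamma x$. No row of $\Gamma$ vanishes, so every $\Omega_i=\mathbb R$. The matrix $Q=\operatorname{diag}(d)(I-\Gamma)$ is symmetric, with $Q_{ii}=d_i$. By (2) and strong monotonicity, its principal minors are positive, so $Q\succ0$. The mean value theorem gives
$$g_i(k)=m_i(k)\,(Qx^i(k))_i/d_i,\qquad \mu\le m_i(k)\le\theta_i .$$

Use the inner product $\langle X,X'\rangle=\operatorname{tr}(X^TX'Q)$, and write $\|X\|_M^2=\langle X,MX\rangle$. By admissibility, $W(k+1)=cLq(k)$ for a sequence with $q(k+1)=q(k)+X(k+1)$. With $\Delta=X(k+1)-X(k)$ and $U=E\operatorname{diag}g(k)$, (4) becomes
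$$H\Delta+c_0LX(k+1)+cLq(k+1)+U=0 .$$
Take the inner product with $2X(k+1)$. For $\mathcal E(k)=\|X(k)\|_H^2+c\|q(k)\|_L^2$, this gives
$$\mathcal E(k)-\mathcal E(k+1)=\|\Delta\|_H^2+(c+2c_0)\|X(k+1)\|_L^2+2\langle U,X(k)\rangle+2\langle U,\Delta\rangle .$$
Here $\langle U,X(k)\rangle\ge\sum_id_ig_i^2/\theta_i$. If $\Delta^i$ is row $i$ of $\Delta$, then
$$2|g_i(Q\Delta^i)_i|\le d_ig_i^2/\beta_i+\beta_i(\Delta^i)^TQ\Delta^i.$$
Using (6), we obtain
$$\mathcal E(k)-\mathcal E(k+1)\ge c\|X(k+1)\|_L^2+\sum_{i\in V}d_i\Big(\frac2{\theta_i}-\frac1{\beta_i}\Big)g_i(k)^2. \tag{11}$$

The linear map $X\mapsto\big(LX,[(Qx^i)_i]_{i\in V}\big)$ is injective. Hence (11) yields $\|X(k)\|^2\le C(\mathcal E(k-1)-\mathcal E(k+1))$. By (4), $\|Lq(k)\|\le C(\|X(k)\|+\|X(k+1)\|)$. Therefore
$$\mathcal E(k+2)\le\mathcal E(k)\le C'\big(\mathcal E(k-1)-\mathcal E(k+2)\big),$$
so $\mathcal E$ decays geometrically.

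**Periodic orbits when (c) fails.** Take an active pattern from Lemma 2 and set
$$\Lambda^0(n)=-\mathrm i\Big(Y(n)+\operatorname{diag}\big(a_j(n;\bar x^0)/h_j(n)\big)\Big).$$
Its real part is $\operatorname{diag}(p_j(n)/|h_j(n)|^2)\succ0$, so Lemma 3 applies.

For small $\varrho,\epsilon>0$, let $\mathcal K$ be the compact convex set of triples $(\bar x,\Lambda,r)$ with $\|\bar x-\bar x^0\|\le\varrho$ and $\Lambda\in\mathcal U$, where $r$ consists of real $P$-periodic sequences $r^i_j$ $(i\ne j)$ and $r_i$, all bounded by $\epsilon$. For such a triple, put
$$x^i_j(k)=\bar x_j+y^i_j(\omega k)+r^i_j(k)\quad(i\neq j),\qquad u_i(k)=r_i(k)+\sum_{n\in S}2\operatorname{Re}\big(-\mathrm i\epsilon h_i(n)z_n^k\big).$$
Let $x_i=x^i_i$ be the $P$-periodic solution of
$$x_i(k+1)=T_{\Omega_i}\big\{x_i(k)-\alpha^{-1}\big(F_i(x^i(k))-u_i(k)\big)\big\}. \tag{12}$$
For $\alpha\ge\theta_i$, each step of (12) is a contraction with factor $1-\mu/\alpha$. The periodic solution therefore exists, is unique, and depends continuously on the triple.

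If $r$ and $u$ are set to zero, step $k$ of (12) fixes the point $b_i(\bar x+y^i(\omega k))$. This point moves by $O(\omega)$ per step, and $r,u$ perturb each step by $O(\epsilon/\alpha)$. Thus $x_i(k)$ stays within $O(\epsilon+\alpha\omega)$ of it. Passing to Riemann sums gives
$$\hat x_i(n)=a_i(n;\bar x)+O(\epsilon)+o(1),\qquad n\in S\cup\{0\}, \tag{13}$$
where the constant in $O(\epsilon)$ depends only on the game and the pattern.

Using the network parameters assigned to $\Lambda$, define Fourier multipliers $\mathsf K_{ij}$ $(i\ne j)$ and $\mathsf M_j$ by the following symbols.

| | $n\in\{0\}\cup\pm S$ | other $n$ |
|---|---|---|
| $\mathsf K_{ij}$ | $0$ | $R_{ij}(z_n)/R_{jj}(z_n)$ |
| $\mathsf M_j$ | $\alpha s_n$ | $\alpha s_n-1/R_{jj}(z_n)$ |

Both preserve real sequences. By (10), the entries in the last column are $O(\alpha^{-1}n^{-2})$ and $O(\omega/|n|)$, for $|n|\le P/2$. The sums of the absolute values of both symbols therefore tend to zero as $P\to\infty$. So do the operator norms on $\ell^\infty$.

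Consider the continuous map on $\mathcal K$ given by
$$\begin{aligned}
\bar x'&=\bar x+(I-\Gamma)^{-1}(\hat x(0)-\bar x),\\
\Lambda'(n)&=\Lambda(n)-\epsilon R(z_n)-\mathrm i\Big(Y(n)+\operatorname{diag}\big(\hat x_j(n)/h_j(n)\big)\Big),\\
(r^i_j)'&=\mathsf K_{ij}x_j,\qquad r_j'=\mathsf M_jx_j .
\end{aligned}$$
By (P1), (9) and (13),
$$\|\bar x'-\bar x^0\|\le\tfrac\varrho2+O(\epsilon)+o(1),\qquad \|\Lambda'-\Lambda^0\|=O(\varrho+\epsilon)+o(1),\qquad \|r'\|_\infty=o(1).$$
Choose $\varrho$ small, then $\epsilon$ small (which fixes the network), and then $P$ large. The map sends $\mathcal K$ into itself, so it has a fixed point.

At the fixed point, set $g_j(k)=u_j(k)-\alpha(x_j(k+1)-x_j(k))$. Then (12) is exactly (5). We check (8) at each frequency.

- At $n=0$, we have $\hat g(0)=0$ and $\hat x^i_j(0)=\bar x_j$.
- For $n\in S$, we have $\hat g_j(n)=-\mathrm i\epsilon h_j(n)$, and $\Lambda'=\Lambda$ gives (8). Conjugation covers $-S$.
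- For the other $n$, we have $\hat g_j(n)=-\hat x_j(n)/R_{jj}(z_n)$, and $r^i_j=\mathsf K_{ij}x_j$ gives (8).

Lemma 1 now provides the orbit. By (P2) and (13), $\hat x_i(n)\ne0$ for all $i$ and all $n\in S$. ∎

**Remark 1.** The constant $1/2$ in (b) is sharp. For a quadratic game with $c=c_0=0$, the iteration matrix has the eigenvalue $1-\theta_i/\beta_i$. If $\beta_i<\theta_i/2$, the iteration is therefore unstable for all small $c,c_0$.

**Remark 2.** Condition (c) forces $\Omega_i=\mathbb R$. Under Assumptions 1 and 2, no game with compact action sets satisfies (a). On the other hand, if $\Gamma$ is symmetrizable, we may apply (b) to the linearized game. The NE is then locally exponentially stable for all parameters in (b), so linearization cannot detect the cycles.

**Remark 3.** The periodic orbits are admissible, but we do not claim that they pass through $W=0$. For unconstrained quadratic games this makes no difference to (a). There the iteration is linear about the NE, and the states with $W=0$, together with their first iterates, span the admissible states.

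### 4.1 Convergence in Nash–Cournot Games with Capacities

The cycles above rely on lightly damped resonances of the estimates. In Nash–Cournot games, it is enough to exclude such resonances. Let $L_j,\mathbb A_j$ be $L,\mathbb A$ with row and column $j$ deleted, and put
$$\nu=\min_{j\in V}\lambda_{\min}(\mathbb A_j^{-1}L_j)\ \ge\ \frac{\lambda_2(L)}{|V_c|\max_l\alpha_l}. \tag{14}$$
The inequality holds because a vector $y\in\mathbb R^{V_c}$ with $y_j=0$ has squared distance at least $\|y\|^2/|V_c|$ from the constants.

**Theorem 2.** *Consider a game as in Example 1 that satisfies Assumption 1, and any network. If*
$$\beta_i\ge3\theta_i\quad(i\in V),\qquad 4c\le\bar c^{\,2}\nu, \tag{15}$$
*then Algorithm 1 converges globally. For every $c_0>0$, the second condition holds for all sufficiently small $c$.*

*Proof.* Translate so that $x(0)=0$, absorbing constants into the $f_j$, and put $x(k)=0$ for $k<0$. Let $\ell_j=\sup f_j'$, so that $d_j\theta_j=Q_{jj}+\ell_j$. By (6), $\nu<1/\bar c$. Hence $c<\bar c/4$ and $\tau>5$. We also read $s=z-1$ as the forward difference operator.

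*Step 1: eliminating the estimates.* Fix $j\in V$ and let $y=[x^l_j]_{l\ne j}$. Differencing (4), and separately summing its rows, gives
$$\big[s^2\mathbb A_j+c(1+\tau s)L_j\big]y=c(1+\tau s)L_j\mathbf 1\,x_j,\qquad g_j=-s\big(\alpha_jx_j+\mathbf 1^T\mathbb A_jy\big). \tag{16}$$
Each eigenvalue $\lambda$ of $\mathbb A_j^{-1}L_j$ lies in $[\nu,1/\bar c)$. The polynomial $\Pi_\lambda(s)=s^2+c\lambda(1+\tau s)$ is positive at $0$ and at $-1$. By (15), it is negative at $-2/\tau$. Its roots thus lie in $(-1,0)$, on opposite sides of $-2/\tau$.

Consequently, up to exponentially decaying transients, $y-\mathbf 1x_j$ and $g_j$ are outputs of stable causal filters driven by $sx_j$. Since $x$ is bounded, all these signals are bounded. Write $\tilde x^l_j,\tilde g_j$ for the signals without the transients.

*Step 2: a multiplier.* Let $\Psi=1+(1+\tau s)^{-1}$ and $v_j=\Psi\tilde g_j$. Diagonalizing (16) gives $v_j=-\kappa_j\,sx_j$, where
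$$\kappa_j=\alpha_j+\frac{\alpha_j/\tau}{s+1/\tau}+\sum_\lambda a_\lambda c\tau\lambda\,\frac{s+2/\tau}{\Pi_\lambda(s)},\qquad a_\lambda\ge0,\qquad\sum_\lambda a_\lambda\lambda=\mathbf 1^TL_j\mathbf 1=|N_j| .$$
By the location of the roots, $\kappa_j=\alpha_j+\sum_m\rho_m/(z-t_m)$ with $\rho_m\ge0$ and $t_m\in(0,1)$. Moreover,
$$\alpha_j-\sum_m\rho_m=\alpha_j(1-1/\tau)-(\bar c+c)|N_j|\ge\tfrac45\beta_j .$$
It follows that the impulse response $\kappa_j[m]$, $m\ge0$, is nonnegative, nonincreasing and exponentially decaying. Since $\operatorname{Re}(z-t)^{-1}\ge-1$ for $|z|=1$ and $t\in(0,1)$, it also follows that
$$|\kappa_j(z)|\ge\tfrac45\beta_j\qquad(|z|=1). \tag{17}$$

Let $\Phi_j$ be a primitive of $f_j$, restricted to $\Omega_j$. It is convex and bounded. By (3) and (5),
$$\varphi_j(k):=d_jg_j(k)-(Qx^j(k))_j+f_j(x_j(k+1))-f_j(x_j(k))$$
is a subgradient of $\Phi_j$ at $x_j(k+1)$. Summation by parts gives
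$$-v_j(k)=\sum_{m\ge1}\big(\kappa_j[m-1]-\kappa_j[m]\big)\big(x_j(k+1)-x_j(k+1-m)\big).$$
Multiply by $\varphi_j(k)$, apply the subgradient inequality, and sum over $0\le k\le T$. For each $m$, the differences of $\Phi_j$ telescope to at least $-Cm$. Hence
$$\sum_{k=0}^Tv_j(k)\varphi_j(k)\le C, \tag{18}$$
with $C$ independent of $T$.

*Step 3: a frequency inequality.* On the unit circle, $|1+\tau s|\ge1$, so $\operatorname{Re}(1/\Psi)\ge\frac12$. Direct calculation gives
$$\frac{\Psi Z}{z}=\Big[1-\bar z+\frac1{\tau-1}\Big(\bar z-\frac1{1+\tau s}\Big)\Big]\mathbb A+\Big[\frac{2c}s+c_0\bar z\Big]L .$$
Using $\operatorname{Re}z=1-|s|^2/2$, $\operatorname{Re}(1/s)=-\frac12$ and (6), we get
$$\operatorname{Re}(\Psi Z/z)\succeq\frac{c_0|s|^2}{2\bar c}H+(c_0-c)L\succeq\tfrac38|s|^2\mathbb B .$$
For $e=\Psi Z\xi$, write $\xi=z\xi-s\xi$. Then
$$\operatorname{Re}(e^*\xi)\ge\tfrac38|s|^2\xi^*\mathbb B\xi-\operatorname{Re}(e^*s\xi)\ge-\tfrac23e^*\mathbb B^{-1}e .$$
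Thus $\operatorname{Re}(R/\Psi)\succeq-\frac23\operatorname{diag}(1/\beta_j)$. By Schur's product theorem,
$$\operatorname{Re}\frac{\operatorname{diag}(d)+Q\circ R}{\Psi}\succeq\operatorname{diag}\Big(\frac{d_j}2-\frac{2Q_{jj}}{3\beta_j}\Big). \tag{19}$$

*Step 4: conclusion.* Replace $x(k)$ by zero for $k>T+1$, and recompute $\tilde x^l_j,\tilde g_j,v_j$. They are unchanged up to time $T$, and their tails decay exponentially, uniformly in $T$. Dropping the transients and adding these tails costs only a constant. So (18) gives
$$\sum_j\big\langle v_j,\ d_j\tilde g_j-(Q\tilde x^j)_j\big\rangle_{\ell^2}\le C+\sum_j\ell_j\|v_j\|_2\|sx_j\|_2 .$$
In the frequency domain, $\tilde x^j_l=-R_{jl}\tilde g_l$ and $\tilde g=v/\Psi$. Parseval's identity, (19) and (17) yield
$$\sum_j\Big(\frac{d_j}2-\frac{2Q_{jj}}{3\beta_j}-\frac{5\ell_j}{4\beta_j}\Big)\|v_j\|_2^2\le C .$$
By (15), each coefficient is at least $d_j/12$. Using (17) again and letting $T\to\infty$ shows that $sx\in\ell^2$.

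By Step 1, $g(k)\to0$ and $x^l(k)-x(k)\to0$. The normal cone has a closed graph, so by (5) every limit point of $x(k)$ is an NE. Compactness and uniqueness of the NE finish the proof. ∎

**Remark 4.** By Theorem 1 and Remark 2, the second condition in (15) cannot be dropped for any game of Example 1 that satisfies Assumptions 1 and 2.

## 5. Examples

### 5.1 The ill-conditioned Nash–Cournot game

The second Cournot experiment of [13] has $N=20$, maximal degree $3$, $\lambda_2(L)=0.102$, $\mu=1.482$ and $\lambda_{\max}(Q)=1005$. Besides $c_0>6\cdot10^6$, the step-size condition in [13, Theorem 1] forces
$$\alpha_i>\frac{N(6c_0)^2}{2\mu}>10^{15}.$$
Since $\theta_i\le1005$, Theorem 2 and (14) certify convergence with $\beta_i=3015$, $\bar c=500$ and $c=0.05$, for which $\alpha_i\le6015$. The certified step-size $1/\alpha_i$ is larger by more than eleven orders of magnitude.

### 5.2 A weakly coupled two-player game

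Let $F(x)=(x_1+\varepsilon x_2,\ x_2-\varepsilon x_1)$ on $\mathbb R^2$, with $\varepsilon\ne0$. Join the players by one edge, with no relays, and take $c_0=0$ and $\beta_1=\beta_2=\beta$. Put $\alpha=\beta+2c$ and $c'=c(1+2s)$. By (16), the modes $(1+s)^k$ with $x_2=\pm\mathrm ix_1$ are given by
$$\alpha s(\alpha s^2+2c')+\alpha s^2+c'(1\pm\mathrm i\varepsilon)=0 .$$
Substitute $s=\lambda\sqrt{c/\alpha}$ and divide by $c$. As $c\to0$, the equation tends to $\lambda^2+1\pm\mathrm i\varepsilon=0$, which has a root with positive real part.

Hence, for every $\beta$, the iteration is exponentially unstable for all sufficiently small $c$. For small $\varepsilon$, this game is strictly diagonally dominant, and its condition number $\sqrt{1+\varepsilon^2}$ is arbitrarily close to one.

## 6. Conclusions

Under Assumptions 1 and 2, inexact ADMM converges on all networks for all penalties exactly when the best responses are affine and symmetrizable. In every other such game it has periodic orbits on a suitable network. For Nash–Cournot games with capacities, the large-penalty condition (1) can be replaced by an overdamping condition on the dual step.

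We have not treated vector-valued actions or the classification on one fixed graph. Convergence rates under (15), and non-convergence from $W(0)=0$ in general nonlinear games, also remain open.

## Appendix A. Proof of Lemma 2

Translate so that $x^*=0$, and put $\phi(x)=b(x)-\Gamma x$. Then
$$\Theta(\bar x)=(I-\Gamma)^{-1}\big[\operatorname{mean}_t\phi_i(\bar x+y^i(t))\big]_{i\in V}.$$
We use $\Theta$ and $a_i$ for arbitrary continuous periodic families $(y^i)$.

Fix $\ell_0>0$ smaller than every nonzero $|\Gamma_{ij}|$, with $\ell_0\sqrt N\|(I-\Gamma)^{-1}\|\le\frac12$. Fix $r_0>0$ such that $\phi$ is $C^1$, with all $\|\nabla\phi_i\|\le\ell_0$, on the ball $\|x\|\le r_0$.

**Case 1: $\Gamma$ is not symmetrizable.** There is a skew-symmetric $K$ with $\sum_j\Gamma_{ij}K_{ij}>0$ for all $i$. Otherwise, Gordan's theorem gives a nonzero $d\ge0$ with $\operatorname{diag}(d)\Gamma$ symmetric. Then $d_i>0$ and $\Gamma_{ij}\ne0$ imply $d_j>0$. Irreducibility gives $d>0$, a contradiction.

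Take $S=\{1\}$, $h_j=\delta e^{\mathrm ij}$ and $Y_{ij}=K_{ij}/\sin(j-i)$ for $i\ne j$. For small $\delta>0$, $\Theta$ is $\frac12$-Lipschitz on $\|\bar x\|\le r_0/2$, and $\Theta(0)\to0$ as $\delta\to0$. Thus (P1) holds at a point $\bar x^0\to0$. Finally,
$$p_i(1)=\delta^2\sum_j\Gamma_{ij}K_{ij}+o(\delta^2)>0 .$$

**Case 2: $b$ is not affine**, say $\phi_1\not\equiv0$. The estimates of player 1 will make a large excursion, while those of the others stay near the equilibrium.

*Step 1: reaching the nonlinearity.* Let $\rho=\inf\{\|v\|:\phi_1(v)\ne0\}$. There is an $r\in(0,r_0/3]$ with the following property. If $\|v\|\le\rho+r$ and $\sup_t\|y^1(t)-v\cos t\|\le r$, then $\operatorname{mean}_t\phi_1(\bar x+y^1(t))$ is $\ell_0$-Lipschitz on $\|\bar x\|\le r$.

For $\rho=0$, this holds because all arguments lie in the ball of radius $r_0$. For $\rho>0$, the integrand vanishes unless $(\rho+r)|\cos t|+2r>\rho$. The measure of this set of times tends to zero with $r$, and $\phi_1$ is globally Lipschitz.

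Choose $v$ with $\phi_1(v)\ne0$, $v_1=0$ and $v_j\ne0$ for $j\ne1$. This is possible because $\phi_1$ is continuous and does not depend on $x_1$. Take $\|v\|\le\rho+r$, and so close to $\rho$ that
$$\|(I-\Gamma)^{-1}\|\sup_t|\phi_1(v\cos t)|<r/2.$$

Call $y^1=v\cos t$, $y^i=0$ $(i\ne1)$ the reference family. For all families uniformly close to it, $\Theta$ is a $\frac12$-contraction of the ball $\|\bar x\|\le r$ into its interior. So (P1) holds, and the fixed point depends continuously on the family. All families below are taken this close, and $a_i(n)$ is evaluated at their fixed points.

Let $\bar x^{\rm ref}$ be the reference fixed point, and put $f(u)=b_1(\bar x^{\rm ref}+uv)$. Then $f$ is not affine on $[-1,1]$. If it were, we would have $\bar x^{\rm ref}=b(\bar x^{\rm ref})$, and hence $\bar x^{\rm ref}=0$. The function $\phi_1(uv)$ would then be affine on $[-1,1]$, with zero value and derivative at $0$, contradicting $\phi_1(v)\ne0$. Therefore
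$$\int_0^{2\pi}f(\cos t)\cos mt\,dt\ne0\quad\text{for some }m\ge2 .$$
Set $S=\{1,m\}$.

*Step 2: making player 1 active.* Let $\psi(t)=\cos t+\delta\sin mt$. Consider the family $y^1=v\psi$, $y^i=0$ $(i\ne1)$, with fixed point $\bar x^1$, and put $\pi_n=\operatorname{Im}\big(\overline{\hat\psi(n)}a_1(n)\big)$. By Step 1, $\pi_m=\frac\delta2\operatorname{Re}a_1(m)\ne0$ for small $\delta>0$. Fix such a $\delta$.

The integral of the derivative of a periodic function vanishes, so
$$0=\frac1{2\pi}\int_0^{2\pi}b_1(\bar x^1+v\psi)\,\psi'\,dt=2(\pi_1+m\pi_m).$$
Thus $\pi_1\ne0$ as well. With $\chi_n=\operatorname{sign}(\pi_n)\hat\psi(n)$, we have
$$\operatorname{Im}\big(\bar\chi_na_1(n)\big)>0,\qquad n\in S. \tag{20}$$

*Step 3: making the other players active.* There is a skew-symmetric $K$ with
$$\sum_l\partial_lb_j(\bar x^1)K_{jl}>0\qquad\text{for all }j\ne1. \tag{21}$$
Otherwise, Gordan's theorem gives a nonzero $(d_j)_{j\ne1}\ge0$ such that the matrix with rows $d_j\nabla b_j(\bar x^1)^T$ and zero first row is symmetric. By the choice of $\ell_0$, $\partial_lb_j(\bar x^1)\ne0$ whenever $\Gamma_{jl}\ne0$. So $d_j>0$ and $\Gamma_{jl}\ne0$ imply $l\ne1$ and $d_l>0$. This contradicts irreducibility.

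Since (21) is an open condition, we may also require $K_{j1}v_l\ne K_{l1}v_j$ for distinct $j,l\ne1$. For $\gamma,\eta>0$ and distinct $j,l\ne1$, define
$$h_1(n)=\eta\chi_n,\qquad h_j(n)=v_j\hat\psi(n)-\mathrm i\gamma K_{j1}\chi_n,$$
$$Y_{1j}(n)=Y_{j1}(n)=1,\qquad Y_{jl}(n)=\frac{\eta\gamma|\chi_n|^2K_{jl}}{\operatorname{Im}\big(\overline{h_j(n)}h_l(n)\big)} .$$
The denominator equals $\pm\gamma|\chi_n|^2(K_{j1}v_l-K_{l1}v_j)\ne0$, and $Y(n)$ is symmetric. For all $j\ne1$ and all $l$,
$$Y_{jl}(n)\operatorname{Im}\big(\overline{h_j(n)}h_l(n)\big)=\eta\gamma|\chi_n|^2K_{jl}.$$

The signal $y^1=v\psi+O(\gamma)$ does not depend on $\eta$, while $y^j=O(\eta)$ for $j\ne1$. Let $\bar x^2$ be the fixed point for $\eta=0$. Fix $\gamma$ so small that (20) holds for this family and (21) holds at $\bar x^2$. As $\eta\to0$,
$$\frac{p_1(n)}\eta\to\operatorname{Im}\big(\bar\chi_na_1(n)\big)>0,\qquad\frac{p_j(n)}\eta\to\gamma|\chi_n|^2\sum_l\partial_lb_j(\bar x^2)K_{jl}>0 .$$
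So (P2) holds for small $\eta$. ∎

## Appendix B. Proof of Lemma 3

*Step 1: rank-one decomposition.* We claim that, on a small ball $\mathcal U$,
$$\Lambda(n)^{-1}=\sum_{\xi\in\Xi_n}m_{n,\xi}(\Lambda)\,\xi\xi^T, \tag{22}$$
where $\Xi_n\subset\mathbb Z^N$ is finite and contains the unit vectors, and the $m_{n,\xi}$ are continuous with positive real part.

The matrices $\xi\xi^T$ with $\xi\in\Xi_0=\{e_i\}\cup\{e_i+e_j:i<j\}$ form a basis of the symmetric matrices. Since $\operatorname{Re}\big(\Lambda^0(n)^{-1}\big)\succ0$, the matrix
$$\operatorname{Re}\big(\Lambda^0(n)^{-1}\big)-t\sum_{\xi\in\Xi_0}\xi\xi^T$$
is positive definite for some $t>0$. Approximate it by a rational positive definite matrix $M$. By Gaussian elimination, $M$ is a positive combination of matrices $\xi\xi^T$ with integer $\xi$. For $\Lambda$ near $\Lambda^0$, the coordinates of $\Lambda(n)^{-1}-M$ in the above basis have real parts near $t$. This proves (22).

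*Step 2: resonators.* Choose a prime $\lambda=2p+1$ such that $p>\|\xi\|_1$ and $\lambda/n^2>\beta_0+1$ for all $n\in S$, $\xi\in\Xi_n$. Give the players $\alpha_i=\omega^{-1/2}$, and add one relay $o$ with $\alpha_o=\omega^{-2}$.

A *resonator* of type $(n,\xi)$ is a complete bipartite graph $K_{p,p}$ of relays, each of which has exactly one further edge. Player $i$ is joined to $|\xi_i|$ of them, on the left side if $\xi_i>0$ and on the right side if $\xi_i<0$. The remaining ones are joined to $o$. All $2p$ relays get
$$\alpha_l=\frac{\lambda}{n^2}\big(1-(\tau-1)n\omega\delta\big),$$
where the detuning $\delta\in\mathbb R$ will range over a compact set.

The block of $L$ on a resonator has eigenvalues in $\{1,p+1,\lambda\}$. The eigenvalue $\lambda$ is simple, and its unit eigenvector equals $\pm(2p)^{-1/2}$ on the two sides.

Let $\sigma_{n'}$ be the value of $\sigma$ in (7) at $z_{n'}$. Since $c=\omega^2$, for fixed $n'$ we have
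$$\sigma_{n'}=n'^2\big(1-\mathrm i(\tau-1)n'\omega+O(\omega^2)\big).$$
For all $1\le n'\le P/2$, we also have $|\sigma_{n'}|\ge4n'^2/(\pi^2(2\tau-1))$.

For fixed $n'$, the eigenvalues of the resonator block of $L-\sigma_{n'}\mathbb A$ tend to $\lambda'-\lambda n'^2/n^2$, with $\lambda'\in\{1,p+1,\lambda\}$. Because $\lambda$ is prime, this limit vanishes only when $\lambda'=\lambda$ and $n'=n$. In that case,
$$\lambda-\sigma_n\alpha_l=\lambda(\tau-1)n\omega(\delta+\mathrm i)+O(\omega^2).$$
All other eigenvalues stay away from zero. By the lower bound on $|\sigma_{n'}|$, they do so uniformly in $n'\le P/2$.

*Step 3: Schur complements.* Take any fixed finite collection of resonators. Let $\Sigma_n$ be the Schur complement of $L-\sigma_n\mathbb A$ on the players, so that
$$R(z_n)^{-1}=\frac{c(1+\tau s_n)}{s_n}\,\Sigma_n.$$
Eliminating the resonators changes the block on $V\cup\{o\}$ by $O(1)$ if $n\notin S$, and by $O(\omega^{-1})$ if $n\in S$. Since $\alpha_o=\omega^{-2}$, eliminating $o$ then contributes $O(1)$.

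For $n\notin S$, we get $\Sigma_n=-\sigma_n\alpha I+O(1)$, which gives (10). For $n\in S$, the prefactor is $\frac{\omega}{\mathrm in}(1+O(\omega))$, and $\alpha\omega\to0$. Hence
$$R(z_n)^{-1}\to\gamma_n\sum\frac{\xi\xi^T}{1-\mathrm i\delta},\qquad\gamma_n=\frac1{2p\lambda(\tau-1)n^2}, \tag{23}$$
where the sum is over the resonators tuned to $n$.

*Step 4: tuning.* The map $\delta\mapsto(1-\mathrm i\delta)^{-1}$ is a homeomorphism from $\mathbb R$ onto the circle $|\zeta-\frac12|=\frac12$ with the origin removed. Choose an integer $J$ so large that all the numbers
$$\zeta=\frac{\epsilon\, m_{n,\xi}(\Lambda)}{J\gamma_n},\qquad\Lambda\in\mathcal U,$$
lie strictly inside this circle. Then $\zeta=\zeta_++\zeta_-$, where
$$\zeta_\pm=\frac\zeta2\pm\frac{\mathrm i}2\,\frac{\zeta-1}{|\zeta-1|}\sqrt{1-|\zeta-1|^2}.$$
Both points lie on the circle. Neither is zero, since otherwise $\zeta$ would lie on it too. They therefore define continuous detunings $\delta_\pm(\Lambda)$.

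For each type $(n,\xi)$, use $J$ resonators with detuning $\delta_+$ and $J$ with detuning $\delta_-$. By (22) and (23), $R(z_n)^{-1}\to\epsilon\Lambda(n)^{-1}$ uniformly on $\mathcal U$, which gives (9). The graph is connected and does not depend on $P$ or $\Lambda$. Finally, $\bar c\to0$, so $\beta_l=\alpha_l-2\bar c|N_l|\ge\beta_0$ for large $P$. ∎
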